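# Tight Regret Bounds for Bayesian Causal Bandits with Backdoor Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with an unknown graph, observational data estimate the rewards of all arms at once, but only after valid adjustment sets have been found. Huang & Zhou (2023) proposed the Bayesian Backdoor Bandit (BBB) for this problem and bounded its Bayesian regret under two assumptions on the posterior, leaving their full verification open. We determine the worst-case Bayesian regret up to a universal constant. The result is tight simultaneously in the number of arms $K$, the horizon $T$, the effective observational sample size, the number $d$ of candidate adjustment sets, and the rate at which interventions identify a valid set. Thompson sampling attains it without tuning. Relative to the earlier bound, a factor $\sqrt{\log T}$ in the estimation term becomes at most $\sqrt{\log K}$, and $\sqrt d$ becomes $\sqrt{\log d}$. A second bound needs no identification assumption and applies to every prior on uniformly nondegenerate discrete or Gaussian networks. Finally, we give a prior on two Markov equivalent graphs under which BBB-UCB has regret $\Omega(T/\log T)$ while Thompson sampling has regret $\Theta(\log T)$.

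## 1 Introduction

In a multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and is compared with the best arm. Without side information, the worst-case regret has order $\sqrt{KT}$. In the causal bandit of Lattimore et al. (2016), the arms are interventions in a causal model, so passive observations of the system can inform all arms together.

For illustration, consider an engineer who holds years of logs from a production line and may fix one control setting per batch. For each setting, the logs give several predictions of the yield, one for each hypothesis about what confounds that setting. She pays twice: for the batches that reveal which prediction to trust, and for the sampling error left in that prediction. This paper determines both costs.

Huang & Zhou (2023) addressed the problem by averaging backdoor adjustments over a posterior on graphs. Their analysis has $n_0$ observational samples and $d$ candidate parent sets per arm, and rests on two assumptions:

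- **(H1)** After $j$ pulls of an arm, the expected posterior variance of its mean reward is at most $c_1^2/(n_0+j)+c_2^2de^{-\delta j}$.
- **(H2)** At every time $t$, the posterior probability that the optimal reward exceeds its posterior mean by $c\sqrt{\log t}$ posterior standard deviations is $O(t^{-b})$, for some $b>1$.

Their Proposition 1 and Remark 1 bound the Bayesian regret of the upper confidence bound and Thompson sampling variants, BBB-UCB and BBB-TS, by a quantity of order

$$
T\sqrt{\frac{\log T}{n_0+T/K}}+\frac{K}{\delta}\sqrt{d\log T}. \tag{1}
$$

Here $\delta\le1$, and we display the factor $1/\delta$ contained in their constant $c_5$. They give no lower bound.

### 1.1 Related Work

The closest subsequent work is Zhao & Zhou (2025), who study Gaussian models with an unknown graph. Their UCB algorithm retains the adjustment sets whose observational estimates agree with the experiments. They bound its regret by order $\sqrt{T\log T}$, given enough observational data and a fixed lower bound on the bias of every invalid set. We borrow their screening idea in Section 3 and analyze it without that lower bound. Lu et al. (2021) and Shahverdikondori et al. (2025) prove lower bounds for other unknown-graph models, and Elahi et al. (2026) give entropy-dependent Bayesian bounds for causal Thompson sampling.

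Russo & Van Roy (2014) showed that Thompson sampling can be analyzed through any upper confidence index. Bubeck & Liu (2013) applied this to the index of Audibert & Bubeck (2009) and obtained $O(\sqrt{KT})$ for every prior. Our upper bounds build on these ideas. For a mixture prior with $L$ components, Hong et al. (2022) bound the cost of the unknown component by order $\sqrt{LT\log T}$ and leave lower bounds open. In our problem $L$ can be exponential in $K$.

For bandits with offline reward samples, Cheung & Lyu (2024) and Sentenac et al. (2025) determine the minimax regret up to logarithmic factors, and Chandak et al. (2026) treat linear bandits. The polynomial order of our estimation term is therefore known. These papers do not model uncertainty about adjustment sets. Our lower bounds combine the change of measure of Lai & Robbins (1985) with the second moment method for mixtures (Ingster & Suslina, 2003).

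### 1.2 Our Contributions

Suppose that the correctly adjusted estimate is as accurate as $n$ reward samples, and that $j$ pulls identify a valid adjustment set with error probability at most $de^{-\delta j}$. We show that the worst-case Bayesian regret is, up to universal constants,

$$
T\sqrt{\frac1n\log\Big(1+\frac{Kn}{n+T}\Big)}+K\sqrt{N_\star\log\Big(1+\frac{T}{KN_\star}\Big)},
\qquad N_\star=\frac{\log(d+\delta T/K)}{\delta}. \tag{2}
$$

BBB-TS attains (2) for every such prior (Proposition 1), and no policy does better in the worst case (Proposition 3). These hypotheses concern independent samples of fixed size and place no condition on the posterior along the run.

We then remove the identification hypothesis (Proposition 2) and prove the remaining condition in the discrete and Gaussian settings (Propositions 5 and 6). We also show that (H2) cannot be removed for BBB-UCB, whose regret can be nearly linear under (H1) (Proposition 4).

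Section 2 fixes notation and Section 3 constructs the statistics used in the analysis. Section 4 states the regret bounds, Section 5 treats the two distributional settings, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal B$ be a causal Bayesian network on $\mathbf X=\{X_1,\dots,X_p\}$, one of whose variables is the reward $Y$. Arm $a\in\mathcal A$ is the intervention $do(X_{\langle a\rangle}=x_a)$ and has mean reward $\mu_a$. We assume that, after rescaling, $\mu_a\in[0,1]$ and $Y$ is 1-sub-Gaussian under each arm, meaning $\mathrm Ee^{s(Y-\mu_a)}\le e^{s^2/2}$ for all $s$. Let $a^*=a^*(\mathcal B)$ be an optimal arm, chosen by a fixed rule, and let $\mu^*=\mu_{a^*}$.

The network is drawn from a prior $\Pi$. Given $\mathcal B$, we draw an observational dataset $\mathcal D_0$ of size $n_0$ and, for each arm, an infinite sequence of interventional samples of $\mathbf X$, all independently. The $j$th pull of an arm reveals its $j$th sample. We write $\bar f_{a,j}$ for the average of a function $f$ over the first $j$ samples of arm $a$, and in particular $\bar Y_{a,j}$ for the average reward.

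Let $a_t$ be the arm pulled at time $t$, let $n_a(t)$ count the pulls of $a$ through time $t$, and let $\mathcal D[t]$ be all data seen by then. The Bayesian regret is

$$
R_T^B=\sum_{t=1}^T\mathrm E[\mu^*-\mu_{a_t}].
$$

Throughout, $2\le K\le T$ and $h=T/K$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Define

$$
\Psi(n)=T\sqrt{\frac{\log(1+u)}{n}}\ \text{ with }\ u=\frac{Kn}{n+T},\qquad \Phi(N)=K\sqrt{N\log(1+h/N)}.
$$

Both are at most $\sqrt{KT}$. The function $\Phi$ is increasing, and $\Phi(sN)\le\sqrt s\,\Phi(N)$ for $s\ge1$. If $n\le h$, then $n/(2h)\le u\le1$ and $\log(1+u)\ge u/2$. Hence

$$
\Psi(n)\ge\tfrac12\sqrt{KT}\ \text{ if } n\le h,\qquad \Phi(N)\ge\tfrac12\sqrt{KT}\ \text{ if } N\ge h. \tag{3}
$$

## 3 Designing Reward Envelopes with Intervention Calculus

The statistics in this section serve only in the analysis. Thompson sampling does not compute them.

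**Adjustment Estimates.** Each arm has a fixed list $\mathcal Z_a$ of at most $d$ candidate sets $\mathbf Z\subseteq\mathbf X\setminus X_{\langle a\rangle}$, where $d\ge2$ is an integer. For a function $f$ of $\mathbf X$, define under the observational distribution

$$
\theta_a(\mathbf Z,f)=\int \mathrm E[f\mid X_{\langle a\rangle}=x_a,\mathbf Z=\mathbf z]\,P(d\mathbf z).
$$

If $\mathbf Z$ is the parent set of $X_{\langle a\rangle}$, this is the mean of $f$ under arm $a$, by the truncated factorization (Pearl, 2000). Let $\hat\theta_a(\mathbf Z,f)$ be an estimate computed from $\mathcal D_0$, and put $\hat\mu_a(\mathbf Z)=\hat\theta_a(\mathbf Z,Y)$. We write $\mathbf Z_a=\mathbf Z_a(\mathcal B)\in\mathcal Z_a$ for a designated valid set, such as the parent set.

**Envelopes.** Let $n\ge1$ be an integer, let $N_a=N_a(\mathcal B)$ be bounded positive integers, and set

$$
N=\Big\lceil\Big(\frac1K\sum_a\mathrm E\sqrt{N_a}\Big)^2\Big\rceil. \tag{4}
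$$

For $1\le j<n$, let $g_{a,j}\in[0,1]$ be a function of $\mathcal D_0$ and the first $j$ samples of arm $a$. We call these statistics an *envelope* if there are random variables $\xi_a,\zeta\ge0$ and events $\mathcal E_a$ with

$$
P(\xi_a>y\mid\mathcal B)\le2e^{-ny^2/2}\ \ (y>0),\qquad P(\mathcal E_a\mid\mathcal B)\le(N/h)^2,
$$

such that outside $\mathcal E_a$, for $1\le j<\min\{n,T\}$,

$$
g_{a,j}\ge\mu_a-\xi_a-\zeta,\qquad\text{and}\qquad g_{a,j}\le\mu_a+\xi_a+\zeta\ \text{ if } j\ge N_a. \tag{5}
$$

Thus an envelope is nearly optimistic from the start and accurate after $N_a$ pulls. Clipping a statistic to $[0,1]$ preserves (5), and we clip without further mention.

**Selecting One Set.** Let $\hat{\mathbf Z}_{a,j}$ be a guess of $\mathbf Z_a$ based on $\mathcal D_0$ and the first $j$ samples of arm $a$. For deterministic $N_a$, the *selection statistics* are $g_{a,j}=1$ for $j<N_a$ and $g_{a,j}=\hat\mu_a(\hat{\mathbf Z}_{a,N_a})$ afterwards.

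**Screening All Sets.** Fix a finite family $\mathcal F$ of functions of $\mathbf X$ that contains $Y$. Put $\ell=\log(4d|\mathcal F|T^3)$ and $w(j)=\sqrt{2\ell/j}$. After $j$ pulls, retain the sets $\mathbf Z\in\mathcal Z_a$ with

$$
\max_{f\in\mathcal F}|\hat\theta_a(\mathbf Z,f)-\bar f_{a,j}|\le2w(j).
$$

The *screening statistic* $g_{a,j}$ is the largest $\hat\mu_a(\mathbf Z)$ among the retained sets, or $1$ if there is none.

## 4 Regret of Bayesian Backdoor Bandit Algorithms

### 4.1 Description of Algorithms

As in the regret analysis of Huang & Zhou (2023), the algorithms use the exact posterior. At time $t$, BBB-TS draws one network $\tilde{\mathcal B}$ from the posterior given $\mathcal D[t-1]$ and pulls $a^*(\tilde{\mathcal B})$. For a constant $c>0$, BBB-UCB pulls an arm maximizing

$$
\mathrm E(\mu_a\mid\mathcal D[t-1])+c\sqrt{\mathrm{Var}(\mu_a\mid\mathcal D[t-1])\log t}.
$$

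### 4.2 Regret Analysis

Our upper bounds follow from one lemma.

**Lemma 1.** *For every prior, BBB-TS satisfies $R_T^B\lesssim\sqrt{KT}$. For every envelope, it also satisfies*

$$
R_T^B\lesssim\Psi(n)+\Phi(N)+T\,\mathrm E\zeta .
$$

The assumptions below are required for every arm and $\Pi$-almost every $\mathcal B$. The first two are fixed-sample counterparts of the two terms in (H1).

**Assumption A.** *For all $y>0$, $P(|\hat\mu_a(\mathbf Z_a)-\mu_a|>y\mid\mathcal B)\le2e^{-ny^2/2}$.*

**Assumption B.** *There are guesses with $P(\hat{\mathbf Z}_{a,j}\ne\mathbf Z_a\mid\mathcal B)\le de^{-\delta j}$ for $1\le j<n$, where $0<\delta\le1/32$.*

We call $n$ the effective sample size. In Section 5 it is proportional to $n_0$, with a model-dependent ratio that plays the role of $c_1^{-2}$ in (H1).

**Proposition 1.** *Under Assumptions A and B, BBB-TS satisfies*

$$
R_T^B\lesssim\Psi(n)+\Phi(N_\star),\qquad N_\star=\delta^{-1}\log(d+\delta T/K).
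$$

For comparison with (1), note that

$$
\Psi(n)\asymp T\sqrt{\frac{\log(2+K\min\{1,n/T\})}{n+T/K}},\qquad \Phi(N_\star)\lesssim K\sqrt{\frac{\log(d+T)\log T}{\delta}}.
$$

The logarithm in the first term no longer grows with $T$. In the second, $\sqrt d/\delta$ is replaced by $\sqrt{\log(d+T)/\delta}$. This matters because $d$ can be exponential in the number of neighbors of the intervened node. When $d\lesssim\log T$, the second term of (1) can be the smaller one, by a factor of at most $\sqrt{\log T}$. Proposition 4 shows that no policy achieves that smaller order under (H1) alone.

**Remark 1.** The rule that maximizes the index built in the proof of Lemma 1 obeys the same bound. For Proposition 1 this index does not depend on $\Pi$, so that rule's guarantee holds for each fixed network.

**Remark 2.** With arm-specific $d_a$ and $\delta_a$, the second term is $\lesssim\sum_a\sqrt{\log(d_aT)\log T/\delta_a}$. If Assumptions A and B hold only after averaging over $\mathcal B$, then

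$$
R_T^B\lesssim\min\Big\{\sqrt{KT},\ T\sqrt{\log K/n}+\Phi\big(\log(dT)/\delta\big)\Big\}.
$$

The averaged form of Assumption A holds for the conditional priors $\mathrm{Beta}(\alpha_0,\beta_0)$ of Huang & Zhou (2023) whenever $n\le4(\alpha_0+\beta_0+1)$. Indeed, these priors are centered at $\hat\mu_a(\mathbf Z)$ and are sub-Gaussian with variance proxy $1/(4(\alpha_0+\beta_0+1))$ (Marchal & Arbel, 2017).

A prior that allows arbitrarily weak edges need not satisfy Assumption B with a useful $\delta$. For such priors we ask only that each estimate concentrate around its own, possibly biased, limit.

**Assumption C.** *Each $f\in\mathcal F$ is 1-sub-Gaussian under arm $a$, with mean $\theta_a(\mathbf Z_a,f)$. For all $\mathbf Z\in\mathcal Z_a$, $f\in\mathcal F$ and $y>0$,*

$$
P(|\hat\theta_a(\mathbf Z,f)-\theta_a(\mathbf Z,f)|>y\mid\mathcal B)\le2e^{-ny^2/2}.
$$

The difficulty of rejecting the over-optimistic sets is measured by

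$$
\gamma_a(\mathcal B)=\min_{\mathbf Z\in\mathcal Z_a:\ \theta_a(\mathbf Z,Y)>\mu_a}\ \max_{f\in\mathcal F}|\theta_a(\mathbf Z,f)-\theta_a(\mathbf Z_a,f)|,
$$

with $\min\emptyset=\infty$. Since $Y\in\mathcal F$, this is positive for every network, faithful or not.

**Proposition 2.** *Under Assumption C alone, BBB-TS satisfies*

$$
R_T^B\lesssim\Psi(n)+T\sqrt{\frac{\log d}{n}}+\Phi(N),
$$

*where $N$ is given by (4) with $N_a=\min\{T,\,1+\lfloor32\ell/\gamma_a^2\rfloor\}$.*

For a fixed prior, dominated convergence gives $N/T\to0$, so $\Phi(N)=o(\sqrt T)$. With $n\ge T$, every such prior therefore satisfies $\limsup_T R_T^B/\sqrt T\lesssim\sqrt{\log(Kd)}$. Thus enough observational data remove the polynomial dependence on $K$ from the leading term, without (H1) or (H2).

### 4.3 Lower Bounds

**Proposition 3.** *Let $2\le K\le T$, $n\ge1$, $d\ge2$ and $0<\delta\le1/32$. There are a sample size $n_0$ and a prior on discrete networks, with $K$ arms and at most $d$ possible parent sets per arm, such that Assumptions A and B hold and every policy has*

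$$
R_T^B\gtrsim\Psi(n)+\Phi(N_\star).
$$

Propositions 1 and 3 together prove (2). In particular, the worst-case regret is $o(\sqrt{KT})$ exactly when $N_\star\ll T/K\ll n$.

**Proposition 4.** *There is a prior on two Markov equivalent binary networks, with five variables and two arms, such that for every $n_0$:*

1. *(H1) holds with $c_2=1$, $d=2$, $\delta=1/32$ and any $c_1$;*
2. *for each $c>0$ and all large $T$, BBB-UCB has $R_T^B\gtrsim T/(1+c^2\log T)$;*
3. *BBB-TS has $R_T^B\lesssim\log T$, and every policy has $R_T^B\gtrsim\log T$.*

Thus (1) is false for both algorithms if (H2) is dropped. For BBB-TS, take $n_0\ge T^2$, which makes (1) of order $\sqrt{\log T}$. BBB-UCB fails because a graph of posterior probability $q$ contributes only about $\sqrt{q\log t}$ to its bonus. The rule abandons that graph once $q$ falls to order $1/\log T$, and is then wrong with probability of the same order.

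## 5 Distributional Settings

We now prove Assumption C, and hence Assumption A, when each list $\mathcal Z_a$ contains the parent set $\mathbf Z_a$.

### 5.1 Nonparametric Discrete Setting

Let all variables be finite-valued, with $Y\in\{0,1\}$, and let the functions in $\mathcal F$ take values in $[0,1]$. Use the plug-in estimate $\hat\theta_a(\mathbf Z,f)=\sum_{\mathbf z}\hat P(\mathbf z)\hat r_{\mathbf z}$. Here $\hat P$ is the empirical distribution of $\mathcal D_0$, and $\hat r_{\mathbf z}$ is the average of $f$ over the cell $\{X_{\langle a\rangle}=x_a,\mathbf Z=\mathbf z\}$, or $0$ if the cell is empty.

**Proposition 5.** *If every such cell has probability at least $\kappa$, then Assumption C holds with $n=\lfloor n_0\kappa/(4\log_2(4/\kappa))\rfloor$, provided this is positive.*

If all conditional probabilities in the network are at least $\rho$ and $|\mathbf Z|\le k$, one may take $\kappa=\rho^{k+1}$. The ratio $n/n_0$ is then free of $p$ and $K$.

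### 5.2 Gaussian Unit Deviation Setting

Let $\mathbf X$ follow a centered linear Gaussian structural equation model, with $x_a\in\{-1,1\}$. Suppose that the eigenvalues of its covariance matrix lie in $[1/\lambda,\lambda]$. Let $\mathcal F$ consist of the rescaled variables $f_i=1/2+X_i/(2\lambda^2)$, and rescale the reward in the same way. Regret in the original units is then larger by the factor $2\lambda^2$.

Let $\hat\psi$ be the least squares coefficient of $X_{\langle a\rangle}$ when $X_i$ is regressed on $(X_{\langle a\rangle},\mathbf Z)$ without an intercept, clipped to $[-\lambda,\lambda]$. Set $\hat\theta_a(\mathbf Z,f_i)=1/2+x_a\hat\psi/(2\lambda^2)$.

**Proposition 6.** *If all candidate sets have size at most $k<n_0$, then $\mu_a\in[0,1]$ and Assumption C holds with $n=n_0-k$.*

**Remark 3.** In both settings, Assumption B follows from a separation condition. Suppose that each candidate either gives the correct mean of every $f\in\mathcal F$ or errs by more than $\gamma\le1$ on one of them. Let $\mathbf Z_a$ be the first correct candidate, and guess the first candidate whose estimates are all within $\gamma/2$ of the $\bar f_{a,j}$. The guess is right when all estimation errors are at most $\gamma/4$. So Assumption B holds with $\delta=\gamma^2/32$ and with $d$ replaced by $2(d+1)|\mathcal F|$.

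## 6 Discussion

We have determined the worst-case Bayesian regret of causal bandits with backdoor adjustment and shown that Thompson sampling attains it. The upper bounds use the causal model only through Assumptions A–C. They therefore allow hidden variables whenever each list contains an observed valid set.

Three limitations remain. First, we analyze exact posterior sampling, and not the approximations used in the experiments of Huang & Zhou (2023). Second, tightness is stated in terms of the effective sample size: for $n<T$, our lower bound for $\Psi$ uses $n_0=Kn$, and narrower model classes may permit smaller regret. Third, we do not know whether the term $T\sqrt{\log d/n}$ in Proposition 2 is necessary.

## A Proofs

### A.1 Upper Bounds

*Proof of Lemma 1.*

**Step 1: decomposition.** Let $U_{a,j}$ be any integrable function of $\mathcal D_0$ and the first $j$ samples of arm $a$. Given $\mathcal D[t-1]$, the arms $a_t$ and $a^*$ have the same law, and all the $U_{a,n_a(t-1)}$ are known. As in Russo & Van Roy (2014), this gives

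$$
R_T^B\le T\,\mathrm E\max_{0\le j<T}(\mu^*-U_{a^*,j})+\mathrm E\sum_a\sum_{j=0}^{n_a(T)-1}(U_{a,j}-\mu_a). \tag{6}
$$

The same inequality holds for the rule that maximizes $U_{a,n_a(t-1)}$, which proves Remark 1.

**Step 2: estimates for one arm.** In this step everything is conditional on $\mathcal B$, and $\|\cdot\|$ is the conditional $L^2$ norm. If $P(Q>y)\le2e^{-sy^2/2}$ for all $y>0$, then for $x\ge0$,

$$
\|(Q-x)_+\|^2\le\int_0^\infty4z\,e^{-s(x+z)^2/2}\,dz\le\frac4se^{-sx^2/2}. \tag{7}
$$

This applies to $\xi_a$ with $s=n$, and to $\epsilon_{a,j}=|\bar Y_{a,j}-\mu_a|$ with $s=j$.

For $H\ge1$, define

$$
\beta(j)=\sqrt{\frac{4\log_+(H/j)}{j}},\qquad V_{a,0}=1,\qquad V_{a,j}=\bar Y_{a,j}+\beta(j),\qquad \varphi(y)=y\sqrt{\log(1+\sqrt H/y)}.
$$

The function $\varphi$ is increasing and concave, being the geometric mean of the increasing concave functions $y$ and $y\log(1+\sqrt H/y)$. We claim that, for integers $m\ge1$ and for $x\ge H^{-1/2}$,

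$$
\mathrm E\sup_{j\ge0}(\mu_a-V_{a,j})_+\le8/\sqrt H, \tag{8}
$$

$$
\sum_{j<m}\|(V_{a,j}-\mu_a)_+\|\lesssim\sqrt m+\varphi(\sqrt m), \tag{9}
$$

$$
\sum_{j\ge0}\|(V_{a,j}-\mu_a-x)_+\|\lesssim\sqrt H. \tag{10}
$$

Inequality (8) is a standard peeling bound (Lattimore & Szepesvári, 2020, Chapter 9). If $\mu_a-V_{a,j}>y$ with $2^k\le j<2^{k+1}$, then

$$
j(\mu_a-\bar Y_{a,j})>\sqrt{2^{k+2}\log_+(H/2^{k+1})}+2^ky.
$$

By the sub-Gaussian maximal inequality, this occurs for some such $j$ with probability at most $(2^{k+1}/H)e^{-2^ky^2/4}$. The sum over $k\ge0$ is at most $(4/H)\int_0^\infty e^{-sy^2/4}ds=16/(Hy^2)$. Integrating $\min\{1,16/(Hy^2)\}$ gives (8).

For (9), use $\|\epsilon_{a,j}\|\le2/\sqrt j$, the inequality $\log_+(H/j)\le2\log(1+\sqrt{H/m})+\log(m/j)$ for $j\le m$, and

$$
\sum_{1\le j\le m}\sqrt{\frac{\log(m/j)}{j}}\le\int_0^m\sqrt{\frac{\log(m/s)}{s}}\,ds=\sqrt{2\pi m}.
$$

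The same integral gives $\sum_j\beta(j)\lesssim\sqrt H$. By (7), $\sum_j\|(\epsilon_{a,j}-x)_+\|\le\sum_j2j^{-1/2}e^{-jx^2/4}\lesssim1/x$. These two bounds prove (10).

**Step 3: reduction.** In (6), take $U=V$ with $H=h$, and write $V-\mu\le x+(V-\mu-x)_+$ with $x=h^{-1/2}$. By (8) and (10),

$$
R_T^B\lesssim T/\sqrt h+K\sqrt h\lesssim\sqrt{KT}.
$$

This is the argument of Bubeck & Liu (2013). By (3), it remains to treat $N<h<n$.

**Step 4: the index.** In this range $u\ge K/(K+1)\ge2/3$. Set

$$
H=h^2/N,\qquad x=\max\Big\{H^{-1/2},\ 2\sqrt{\log(1+u)/n}\Big\}.
$$

Then $nx^2\ge2$, and

$$
Tx\le K\sqrt N+2\Psi(n),\qquad K\sqrt N\lesssim\Phi(N),\qquad T/\sqrt n\lesssim\Psi(n). \tag{11}
$$

Let $b_a=\bar Y_{a,N}-\beta(N)$, and define

$$
U_{a,j}=\begin{cases}V_{a,j},& j<N,\\ \min\{V_{a,j},\max(g_{a,j},b_a)\},& N\le j<n,\\ \bar Y_{a,j},& j\ge n.\end{cases}
$$

The floor $b_a$ and the ceiling $V_{a,j}$ limit the damage when the envelope fails. Since $\beta(N)^2=8\log(h/N)/N$, we have $P(b_a>\mu_a\mid\mathcal B)\le(N/h)^4$. Hence $\mathcal E_a'=\mathcal E_a\cup\{b_a>\mu_a\}$ satisfies $P(\mathcal E_a'\mid\mathcal B)\le2(N/h)^2$.

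**Step 5: the optimal arm.** By (5), for every $j<T$,

$$
\mu_a-U_{a,j}\le\zeta+\xi_a+\sup_{i\ge0}(\mu_a-V_{a,i})_++\sup_{i\ge n}(\mu_a-\bar Y_{a,i})_++\mathbb 1_{\mathcal E_a}\big(\epsilon_{a,N}+\beta(N)\big).
$$

Apply Ville's inequality to the supermartingale $\exp\{iy(\mu_a-\bar Y_{a,i})-iy^2/2\}$. It shows that the second supremum exceeds $y$ with conditional probability at most $e^{-ny^2/2}$. With (7), (8) and Cauchy–Schwarz, the terms other than $\zeta$ therefore have conditional mean

$$
\lesssim n^{-1/2}+H^{-1/2}+\frac Nh\big(N^{-1/2}+\beta(N)\big).
$$

This applies to $a=a^*$, because $a^*$ is a function of $\mathcal B$. So the first term of (6) is

$$
\lesssim T\,\mathrm E\zeta+T/\sqrt n+K\sqrt N+K\sqrt{N\log(h/N)},
$$

which is of the required order by (11).

**Step 6: the arms pulled.** For $j<n$ we have $U_{a,j}\le V_{a,j}$. If moreover $\max\{N,N_a\}\le j<T$ and $\mathcal E_a'$ does not occur, then $U_{a,j}\le\mu_a+\xi_a+\zeta$. Thus, for all $j<T$,

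$$
\begin{aligned}
U_{a,j}-\mu_a\le{}&x+\zeta+\mathbb 1\{j<\max(N,N_a)\}(V_{a,j}-\mu_a)_++\mathbb 1_{\mathcal E_a'}(V_{a,j}-\mu_a-x)_+\\
&+\mathbb 1\{j<n\}(\xi_a-x)_++\mathbb 1\{j\ge n\}(\epsilon_{a,j}-x)_+.
\end{aligned}
$$

The double sum in (6) has exactly $T$ terms, so $x+\zeta$ contributes $Tx+T\,\mathrm E\zeta$. The four remaining terms are nonnegative, and we sum them over all $a$ and all $j<T$.

- By (9), Jensen's inequality and (4), the first contributes $\lesssim K\sqrt N+K\varphi(\sqrt N)=K\sqrt N+\Phi(N)$.
- By Cauchy–Schwarz and (10), the second contributes $\lesssim K(N/h)\sqrt H=K\sqrt N$.
- By (7), the last two contribute at most

$$
\frac{2K}{\sqrt n}\sum_{j<T}e^{-\max(j,n)x^2/4}\le\frac{2K}{\sqrt n}\cdot\frac{\min\{T,\ n+1+4/x^2\}}{1+u}\le\frac{8K\min\{T,n\}}{\sqrt n\,(1+u)}\le\frac{16T}{\sqrt n}.
$$

The last line uses $nx^2\ge2$ and $K\min\{T,n\}\le2uT$. The lemma now follows from (11). $\square$

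*Proof of Proposition 1.* Use the selection statistics with $N_a=N=\lceil3N_\star\rceil\le4N_\star$. Put $\xi_a=|\hat\mu_a(\mathbf Z_a)-\mu_a|$ and $\zeta=0$. Let $\mathcal E_a=\{\hat{\mathbf Z}_{a,N}\ne\mathbf Z_a\}$ if $N<n$, and $\mathcal E_a=\emptyset$ otherwise. Then (5) holds. Since $\delta N\ge1$,

$$
P(\mathcal E_a\mid\mathcal B)\le d(d+\delta h)^{-3}\le(\delta h)^{-2}\le(N/h)^2.
$$

Lemma 1 gives the result. $\square$

*Proof of Remark 2.* For the first claim, repeat the preceding proof with $N_a=\lceil\log(d_aT^2)/\delta_a\rceil$. Then $P(\mathcal E_a\mid\mathcal B)\le T^{-2}\le(N/h)^2$, and $\Phi(N)\lesssim\sqrt{\log T}\sum_a\sqrt{N_a}$.

For the second claim, take $N_a=N=\lceil\log(dT)/\delta\rceil$, $\xi_a=0$, $\mathcal E_a=\emptyset$ and

$$
\zeta=\max_a|\hat\mu_a(\mathbf Z_a)-\mu_a|+\mathbb 1\{N<n\text{ and }\hat{\mathbf Z}_{a,N}\ne\mathbf Z_a\text{ for some }a\}.
$$

Union bounds give $\mathrm E\zeta\lesssim\sqrt{\log K/n}+K/T$. Apply Lemma 1, noting that $K\lesssim\Phi(N)$ and $\Psi(n)\lesssim T\sqrt{\log K/n}$. $\square$

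*Proof of Proposition 2.* Use the screening statistics. Let $\mathcal E_a$ be the event that some $|\hat\theta_a(\mathbf Z,f)-\theta_a(\mathbf Z,f)|$ exceeds $w(n)$, or that some $|\bar f_{a,j}-\theta_a(\mathbf Z_a,f)|$ with $1\le j<T$ exceeds $w(j)$. Then

$$
P(\mathcal E_a\mid\mathcal B)\le2(d+T)|\mathcal F|e^{-\ell}\le T^{-2}\le(N/h)^2.
$$

Put $e_a=\max_{\mathbf Z}|\hat\mu_a(\mathbf Z)-\theta_a(\mathbf Z,Y)|$, and work outside $\mathcal E_a$ with $1\le j<\min\{n,T\}$. The set $\mathbf Z_a$ is retained, so $g_{a,j}\ge\mu_a-e_a$.

Every retained $\mathbf Z$ satisfies $\max_f|\theta_a(\mathbf Z,f)-\theta_a(\mathbf Z_a,f)|\le4w(j)$. If $j\ge N_a$, then $4w(j)<\gamma_a$. In that case every retained set has $\theta_a(\mathbf Z,Y)\le\mu_a$, so $g_{a,j}\le\mu_a+e_a$.

Finally set $\zeta=\sqrt{2\log d/n}$ and $\xi_a=(e_a-\zeta)_+$. Then (5) holds, and

$$
P(\xi_a>y\mid\mathcal B)\le2de^{-n(y+\zeta)^2/2}\le2e^{-ny^2/2}.
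$$

Lemma 1 gives the result. $\square$

### A.2 Lower Bounds

*Proof of Proposition 3.* We construct one prior for each term. The prior corresponding to the larger term proves the claim.

For $m>0$, let $A_i=\{n_i(T)>m\}$. This event says that the policy requests sample $\lfloor m\rfloor+1$ of arm $i$. It is therefore determined by $\mathcal D_0$, the policy's randomness, the sample sequences of the other arms, and the first $\lfloor m\rfloor$ samples of arm $i$. Unless stated otherwise, likelihood ratios refer to these variables.

**The term $\Psi$.** Take the graph $X\to Y$, with $X$ uniform on $\{1,\dots,K\}$, arms $do(X=i)$, and $n_0=Kn$. Draw $I$ uniformly from $\{1,\dots,K\}$ and let

$$
P(Y=1\mid X=i)=\tfrac12\big(1+\eta\mathbb 1\{i=I\}\big).
$$

The only candidate set is empty, so Assumption B holds. Assumption A is (14) below with $\kappa=1/K$. Put

$$
\nu=\max\{n,h\},\qquad m=\min\{3T/4,\,3\nu/2\},\qquad L=\log(m/h),\qquad\eta^2=\frac{L}{2(n+m)}.
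$$

Then $m/h\ge3/2$ and $\eta^2\le1/2$.

Let $P_i$ be the law given $I=i$, and let $P_0$ be the law with $\eta=0$. Under $P_0$, the likelihood ratio of $P_i$ has second moment at most $(1+\eta^2/K)^{Kn}(1+\eta^2)^m\le e^{L/2}$. Also $\sum_iP_0(A_i)\le T/m$. By Cauchy–Schwarz,

$$
\frac1K\sum_iP_i(A_i)\le e^{L/4}\sqrt{h/m}=e^{-L/4}\le(2/3)^{1/4}.
$$

Outside $A_I$ the regret is at least $\eta T/8$. Hence $R_T^B\gtrsim T\sqrt{L/\nu}$.

If $n\le h$, this is $\gtrsim\sqrt{KT}\ge\Psi(n)$. If $n>h$, then $u\le\min\{n,T\}/h\le4m/(3h)$. So $1+u\le2m/h\le(m/h)^3$, and again $R_T^B\gtrsim\Psi(n)$.

When $n\ge T$, binary variables and $n_0=2n$ suffice. Take independent uniform signs $X_1,\dots,X_K$, arms $do(X_i=1)$, and $P(Y=1\mid X_1,\dots,X_K)=(1+\eta X_I)/2$. The likelihood ratio of the whole history has second moment $(1+\eta^2)^{2n+T}$. The same argument then applies with $\eta^2=L/(4n+2T)$.

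**The term $\Phi$: construction.** Let $r=d-1$ and $0<\eta,\gamma\le1/2$. Form a tree of $\pm1$-valued variables. Its center $M$ is adjacent to $X_1,\dots,X_{K-1}$, and each $X_i$ is adjacent to leaves $W_{i1},\dots,W_{ir}$.

Choose a root, make it uniform, and orient all edges away from it. A child equals its parent with probability $(1+\eta)/2$ on edges at $M$, and with probability $(1+\gamma)/2$ on edges at leaves. Add an independent uniform sign $X_0$ and a reward with

$$
P(Y=1\mid M,X_0)=\tfrac12+\tfrac14M+\tfrac18\eta X_0.
$$

The arms are $do(X_i=1)$ for $0\le i<K$. With prior probability $1/2$ the root is $M$, and otherwise it is a uniformly chosen leaf. Let $P_0$ be the law given root $M$, and let $P_i$ be the law given that the root is a leaf of $X_i$.

Arm $0$ always has mean $1/2+\eta/8$. Arm $i\ge1$ has mean $1/2+\eta/4$ under $P_i$, and mean $1/2$ otherwise.

The edge kernels are symmetric, so the observational law does not depend on the root. By the truncated factorization, arms other than $i$ have the same laws under $P_0$ and $P_i$. For one sample of arm $i$, the likelihood ratio of root $W_{ik}$ to root $M$ is

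$$
\frac{1+\eta M}{1+\gamma W_{ik}}. \tag{12}
$$

Under $P_0$ and arm $i$, the variables $M,W_{i1},\dots,W_{ir}$ are independent, with means $0,\gamma,\dots,\gamma$. Under root $W_{ik}$, the mean of that leaf becomes $0$ and the other leaves of $X_i$ keep mean $\gamma$.

Set $\gamma^2=8\delta$. The possible parent sets of $X_i$ are $\{M\}$ and the $r$ sets $\{W_{ik}\}$. Comparing each leaf average with $\gamma/2$ identifies the parent, with error probability at most $re^{-j\gamma^2/8}\le de^{-\delta j}$ by Hoeffding's inequality. Thus Assumption B holds. Proposition 5 with $\kappa=1/8$ gives Assumption A with $n_0=160n$.

**The term $\Phi$: information.** Let $\Lambda_k$ be the product of $(1+\gamma W_{ik})^{-1}$ over the first $\lfloor m\rfloor$ samples of arm $i$, and put $\bar\Lambda=r^{-1}\sum_k\Lambda_k$. By (12),

$$
\mathrm{KL}(P_0\|P_i)=-\tfrac12\lfloor m\rfloor\log(1-\eta^2)+\mathrm E_0[-\log\bar\Lambda].
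$$

The first term is at most $m\eta^2$. By convexity, the second is at most $\mathrm E_0[-\log\Lambda_1]\le m\gamma^2$.

For another bound on the second term, note that under $P_0$ the $\Lambda_k$ are independent with mean one. They satisfy $\mathrm E_0\Lambda_k^2\le(1-\gamma^2)^{-m}$ and $\mathrm E_0\Lambda_k^{-2}\le(1+3\gamma^2)^m$. By Cauchy–Schwarz and convexity,

$$
\mathrm E_0[-\log\bar\Lambda]\le\mathrm E_0\frac{1-\bar\Lambda}{\bar\Lambda}\le\sqrt{\mathrm{Var}_0(\bar\Lambda)\,\mathrm E_0\Lambda_1^{-2}}\le r^{-1/2}e^{3m\gamma^2}.
$$

Hence

$$
\mathrm{KL}(P_0\|P_i)\le D:=m\eta^2+\min\{m\gamma^2,\ r^{-1/2}e^{3m\gamma^2}\}.
$$

Data processing gives $D\ge P_0(A_i^c)\log(1/P_i(A_i^c))-\log2$. So either $P_0(A_i)\ge1/2$ or $P_i(A_i^c)\ge e^{-2D}/4$. Every suboptimal pull costs at least $\eta/8$. For $m\le T/2$ it follows that

$$
R_T^B\ge\frac\eta{16}\sum_{i=1}^{K-1}\Big[mP_0(A_i)+\frac h2P_i(A_i^c)\Big]\ge\frac{\eta(K-1)}{16}\min\Big\{\frac m2,\ \frac h8e^{-2D}\Big\}. \tag{13}
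$$

**The term $\Phi$: parameters.** Put

$$
v=\delta h,\qquad m=\min\{N_\star/96,\ h/2\},\qquad L=\log(h/m),\qquad\eta^2=\frac{L}{96m}.
$$

We first check that $\eta\le1/2$, that is, $L\le24m$. This is clear if $m=h/2$. Otherwise $\delta m\ge\log(2+v)/96>1/139$. Then $m\ge\frac13\log(2+v)$, while $L\le\log(139v)\le8\log(2+v)$.

Next we bound $D$, using $\delta m\le\log(d+v)/96$.

- If $v\le d$, then $d+v\le d^2$ and $3m\gamma^2=24\delta m\le\frac12\log d$. The minimum in $D$ is at most $\sqrt{d/r}\le\sqrt2$.
- If $v>d$, then $h/m\ge96v/\log(2v)\ge\sqrt{2v}$. Hence $m\gamma^2\le\log(2v)/12\le L/6$.

In both cases $D\le L/2+2$, so $he^{-2D}\ge e^{-4}m$. By (13),

$$
R_T^B\gtrsim K\eta m\gtrsim K\sqrt{mL}.
$$

If $m=h/2$, this is $\gtrsim\sqrt{KT}\ge\Phi(N_\star)$. Otherwise $m=N_\star/96$, and $h/m\ge2$ gives $h/m\ge1+h/(2m)\ge1+h/N_\star$. Again $R_T^B\gtrsim\Phi(N_\star)$. $\square$

*Proof of Proposition 4.* Use the tree prior with $K=2$, $r=1$ and $\eta=\gamma=1/2$. Arm $0$ has mean $9/16$. Arm $1$ has mean $1/2$ under $P_0$ and $5/8$ under $P_1$.

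Neither $\mathcal D_0$ nor arm $0$ carries information about the graph. After $j$ pulls of arm $1$, the posterior probability of $P_1$ is $q_j=\Lambda^{(j)}/(1+\Lambda^{(j)})$, where $\Lambda^{(j)}$ is the product of $j$ factors (12).

For part 1, the posterior variance of $\mu_0$ is zero. The expected posterior variance of $\mu_1$ is at most the mean squared error of any estimator. The threshold rule above makes this at most $e^{-j/32}$.

For part 2, put $\varepsilon=1/(16(1+c^2\log T))$ and $\tau=\min\{j:\Lambda^{(j)}\le\varepsilon\}$. After $\tau$ pulls, the index of arm $1$ at any time $t\le T$ is at most

$$
\tfrac12+\tfrac18\big(\varepsilon+c\sqrt{\varepsilon\log T}\big)\le\tfrac12+\tfrac18\cdot\tfrac5{16}<\tfrac9{16}.
$$

So BBB-UCB pulls arm $1$ at most $\tau$ times. Each factor (12) is at least $1/3$, so $\Lambda^{(\tau)}\ge\varepsilon/3$ and

$$
P_1(\tau\le T/2)=\mathrm E_0\big[\Lambda^{(\tau)}\mathbb 1\{\tau\le T/2\}\big]\ge\frac\varepsilon3P_0(\tau\le T/2).
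$$

Under $P_0$, $j^{-1}\log\Lambda^{(j)}$ converges almost surely to a negative constant, while $\log\varepsilon=o(T)$. Hence $P_0(\tau\le T/2)\to1$. For large $T$,

$$
R_T^B\ge\frac12\cdot\frac\varepsilon6\cdot\frac T2\cdot\frac1{16}.
$$

For part 3, the regret of BBB-TS does not depend on $n_0$. We may therefore apply Proposition 1 with $n=T^2$, $d=2$ and $\delta=1/32$, which gives $R_T^B\lesssim\log T$. For the lower bound, take $m=\frac12\log T$ in (13). Then $D\le m/2$, and every policy has

$$
R_T^B\ge\frac1{32}\min\Big\{\frac{\log T}{4},\ \frac{\sqrt T}{16}\Big\}\gtrsim\log T.\qquad\square
$$

### A.3 Distributional Settings

*Proof of Proposition 5.* Functions with values in $[0,1]$ are 1-sub-Gaussian. Let $r_{\mathbf z}$ be the mean of $f$ in a cell, and let $B$ be the binomial number of observations in that cell. Applying Hoeffding's inequality given $B$, we get for $0<y\le1$

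$$
P(|\hat r_{\mathbf z}-r_{\mathbf z}|>y)\le2\,\mathrm Ee^{-2By^2}\le2\exp\{-n_0\kappa(1-e^{-2y^2})\}\le2e^{-n_0\kappa y^2/2}. \tag{14}
$$

For $y>1$ the probability is zero. Now

$$
|\hat\theta_a(\mathbf Z,f)-\theta_a(\mathbf Z,f)|\le\max_{\mathbf z}|\hat r_{\mathbf z}-r_{\mathbf z}|+\Big|\sum_{\mathbf z}\big(\hat P(\mathbf z)-P(\mathbf z)\big)r_{\mathbf z}\Big|.
$$

There are at most $1/\kappa$ cells. The last term is the deviation of an average of $n_0$ independent $[0,1]$-valued variables. So the left side exceeds $y$ with probability at most $(4/\kappa)e^{-n_0\kappa y^2/8}$. Finally apply $\min\{1,s\}\le s^\alpha$ with $\alpha=1/\log_2(4/\kappa)$. $\square$

*Proof of Proposition 6.* Let $\psi$ be the population regression coefficient, so that $\theta_a(\mathbf Z,f_i)=1/2+x_a\psi/(2\lambda^2)$. If $X_i$ is itself a regressor, then $\hat\psi=\psi\in\{0,1\}$.

Otherwise, the conditional variance of a coordinate given other coordinates lies in $[1/\lambda,\lambda]$. Hence

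$$
\psi^2\le\frac{\mathrm{Var}(X_i\mid\mathbf Z)}{\mathrm{Var}(X_{\langle a\rangle}\mid\mathbf Z)}\le\lambda^2.
$$

In particular, all $\theta_a(\mathbf Z,f_i)$ lie in $[0,1]$.

When $\mathbf Z$ is the parent set, $\psi$ is the total effect of $X_{\langle a\rangle}$ on $X_i$. By linearity, $X_i$ under arm $a$ has the observational law of $X_i-\psi(X_{\langle a\rangle}-x_a)$ (compare Huang & Zhou, 2023, Proposition 2). Its variance is at most $\lambda(1+\lambda^2)$, so $f_i$ is Gaussian with variance at most $1$.

Given the regressors, the unclipped estimation error is centered Gaussian. Its variance is at most $\lambda^2/S$, where $S\sim\chi^2_{n_0-|\mathbf Z|}$ is the normalized residual sum of squares of $X_{\langle a\rangle}$ on $\mathbf Z$. Clipping can only reduce the error, and it bounds the error by $2\lambda$. For $0<z\le2\lambda$,

$$
P(|\hat\psi-\psi|>z)\le2\,\mathrm Ee^{-z^2S/(2\lambda^2)}\le2(1+z^2/\lambda^2)^{-n/2}\le2e^{-nz^2/(5\lambda^2)},
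$$

because $\log(1+s)\ge2s/5$ on $[0,4]$. Taking $z=2\lambda^2y$ and using $\lambda\ge1$ gives the bound $2e^{-ny^2/2}$. $\square$
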